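# Unsynchronized Windows and Sharp Convergence Thresholds in Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining on a window of past datasets is a standard way to steady a model whose predictions shift its own data. Existing analyses apply one window to the whole population. We ask what happens when each segment of the data, such as a region, a customer group or a firm, has its own window and may change it over time. With a shared window, retraining converges whenever the normalized sensitivity is below 1, under either $\chi^2$ or Wasserstein sensitivity. Unsynchronized windows separate these two frameworks. Under $\chi^2$ sensitivity the threshold drops to exactly $1/2$: below it, retraining converges for any number of segments and any adaptive choice of windows. Under Wasserstein sensitivity no positive threshold survives, and for windows of length at most $L$ the threshold is $\Theta(\log\log L/\log L)$. Both lower bounds use squared loss and uniform windows on a schedule fixed in advance. The threshold returns to 1 if each segment keeps a fixed window or a fixed fraction of its history.

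## 1 Introduction

Training data are rarely managed as a single block. A lender may use two years of records in a quiet region and one month in a region that is changing quickly. A platform may run a drift detector for each market and shorten that market's window when the detector fires (Bifet and Gavaldà, 2007). Competing firms choose their windows without consulting each other.

When predictions are performative, these choices become part of a feedback loop. Perdomo et al. (2020) showed that *Repeated Risk Minimization* (RRM), which trains on the latest dataset only, converges when the population responds weakly enough. Khorsandi et al. (2025) introduced *Affine Risk Minimizers* (ARM), which train on combinations of earlier datasets. Their experiments compare windows of length $1$, $2$, $4$, $t/2$ and $t$, and they leave the choice to the user's application and resources.

We ask whether this choice can safely be made separately for different parts of the data. It looks harmless, since every segment only averages its own recent history. However, the segments can average over *different* periods, each one favoring the period in which its own data moved most. The resulting training distribution need not be close to any mixture of distributions that actually occurred. We determine how much this costs in both frameworks studied by Khorsandi et al.

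| Choice of windows | $\chi^2$ threshold | Wasserstein threshold |
|---|---|---|
| Shared by all segments | $1$ | $1$ |
| One fixed rule per segment | $1$ | $1$ |
| Free, length at most $L$ | $\frac12+O\big(\frac{\log\log L}{\log L}\big)$, at least $\frac12$ | $\Theta\big(\frac{\log\log L}{\log L}\big)$ |
| Free | $\frac12$ | $0$ |

**Contributions.** ① Under $\chi^2$ sensitivity, we prove convergence below $1/2$ for all segment-specific weights that favor recent data. ② We show that $1/2$ is optimal, both for a single learner and for competing firms. ③ Under Wasserstein sensitivity, we prove matching upper and lower bounds of order $\log\log L/\log L$. ④ We show that the five window rules above can be assigned to segments arbitrarily, at no cost to the threshold, provided no segment switches between them.

## 2 Related Work

The Wasserstein framework is due to Perdomo et al. (2020). The $\chi^2$ framework is due to Mofakhami et al. (2023), and we use the version of Khorsandi et al. (2025). The ARM weights in that paper depend on time but not on the data point. Brown et al. (2022) study memory in the population's response, whereas the memory here belongs to the learner. Recent work addresses the hardness of stability above the RRM threshold (Anagnostides et al., 2026) and algorithms for stable mixtures of models (Farina and Perdomo, 2026a,b). Our question concerns instances on which plain RRM already converges.

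For several learners, Narang et al. (2023) and Mahrous and Di Pietro (2026) give conditions for retraining on the latest data to converge. For a linear response $\theta\mapsto J\theta$ with squared loss, they require $\|J\|_F<1$ and a spectral radius of $|J|$ below 1, respectively, where $|J|$ is the entrywise absolute value.

The closest earlier results come from asynchronous computation. Chazan and Miranker (1969) showed that the same condition on $|J|$ characterizes convergence under arbitrary delays, and Bertsekas and Tsitsiklis (1989) treat nonlinear maximum-norm contractions. For a Euclidean contraction with $n$ blocks, this approach requires a contraction factor below $1/\sqrt n$ (Bernstein and Dall'Anese, 2018). We show that when stale data enter through windows, $1/\sqrt n$ can be replaced by the sharp constant $1/2$.

Our upper bounds use the maximal inequalities of Hardy and Littlewood (1930) and Fefferman and Stein (1971). Given the first of these, Theorem 1 is short. Most of the work lies in the two lower bounds and in the Wasserstein upper bound.

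## 3 Performative Stability and Segmented ARM

Deploying a model with parameters $\theta$ induces a distribution $D(\theta)$. The model $\theta_{\rm PS}$ is *performatively stable* if it minimizes the expected loss under $D(\theta_{\rm PS})$.

Partition the data space into segments $\mathcal Z_1,\dots,\mathcal Z_n$ with fixed masses $\pi_g$, for instance by a non-strategic feature. Write $D(\theta)=\sum_g\pi_gD_g(\theta)$. Starting from $\theta^0$, *segmented ARM* sets, for $t\ge1$,

$$\theta^t=\arg\min_{\theta}\ \mathbb E_{z\sim D_t}[\ell(z;\theta)],\qquad D_t=\sum_{g=1}^n\pi_g\sum_{k=1}^t\alpha_g^{(t)}(k)\,D_g(\theta^{t-k}).\tag{1}$$

A *recency policy* chooses weights $\alpha_g^{(t)}(1)\ge\alpha_g^{(t)}(2)\ge\dots\ge0$ that sum to 1. The choice may depend on anything observed so far. The policy has *memory $L$* if the weights vanish for $k>L$. It is a *window policy* if they are uniform on $1\le k\le\tau_g(t)$, for some $\tau_g(t)\le t$. If the weights do not depend on $g$, then (1) is an ordinary ARM.

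The *threshold* of a class of policies is the supremum of the sensitivities at which every policy in the class converges, on every instance and from every initialization. Sensitivity is normalized in one of two ways.

**Assumption 1** ($\chi^2$ framework). Models are prediction functions $f$ in a convex class $\mathcal F$. Let $\|\cdot\|_f$ be the $L^2$ norm under $D(f)$. These norms are uniformly equivalent to a base norm in which $\mathcal F$ is compact. The loss is $\gamma$-strongly convex in the prediction, its gradient in the prediction has norm at most $M$, and

$$\chi^2(D(f'),D(f))\le\epsilon\|f-f'\|_f^2 .$$

We set $\kappa=\sqrt\epsilon M/\gamma$.

**Assumption 2** (Wasserstein framework). The set $\Theta\subseteq\mathbb R^d$ is closed and convex. The loss is $\gamma$-strongly convex in $\theta$, its gradient $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$, and

$$\sum_g\pi_g\,\mathcal W_1(D_g(\theta),D_g(\theta'))\le\epsilon\|\theta-\theta'\|.$$

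We set $\rho=\epsilon\beta/\gamma$.

Assumption 2 is the segment-wise form of the usual Wasserstein assumption. It implies the usual one and equals it when $n=1$. A unique stable model exists when $\kappa<1$ (Khorsandi et al., 2025, Theorem 1) or $\rho<1$ (Perdomo et al., 2020). Under Assumption 1 we write $f_t$ for the iterates and $\|\cdot\|_*$ for $\|\cdot\|_{f_{\rm PS}}$.

## 4 The Threshold under $\chi^2$ Sensitivity

**Theorem 1** (Convergence, $\chi^2$ framework). *Under Assumption 1 with $\kappa<1/2$, every recency policy satisfies*

$$\sum_{t\ge0}\|f_t-f_{\rm PS}\|_*^2\le\frac{\|f_0-f_{\rm PS}\|_*^2}{1-4\kappa^2}.$$

*If the policy has memory $L$, then for every $q\in(2\kappa,1)$,*

$$\|f_t-f_{\rm PS}\|_*\le(1-4\kappa^2/q^2)^{-1/2}\,q^{t/L}\,\|f_0-f_{\rm PS}\|_*.$$

The proof is in Appendix B. At each data point, the deviation of the training density from the stable density is at most the maximal function, in time, of the past deviations. The one-sided maximal operator has norm 2 on $\ell^2$.

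It is not clear that a feedback loop can lose this factor 2 in every round. The distribution map is fixed, and the averaging smooths out the bursts on which the maximal inequality is tight. The next theorem shows that the loss is nevertheless real.

**Theorem 2** (Tight lower bound, $\chi^2$ framework). *For every $\eta\in(0,1/2)$ there is an instance satisfying Assumption 1 with $\kappa\le\frac12+\eta$, an initialization, and a non-adaptive window policy whose iterates enter a nonconstant cycle. The instance has binary labels, squared loss and an affine distribution map. The memory satisfies $\log L=O(\eta^{-1}\log(1/\eta))$, and there are $O(L^2)$ segments.*

**Proof Sketch.** A segment that resets its window and lets it grow applies the Cesàro operator to its data. We pass an impulse through about $m$ layers of such segments. This multiplies its norm by roughly $(2\kappa)^m$, but spreads it over exponentially many rounds. A final layer switches between the shortest and the longest window according to Hadamard signs. At a constant cost, this makes the outputs of different rounds quantitatively linearly independent. A fixed matrix of small norm can then turn them back into impulses. Appendix C gives the details. ∎

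### 4.1 Competing Firms

Suppose that each of $n$ firms retrains its own parameter $\theta_i$ on its own data $D_i(\theta)$, where $\theta=(\theta_1,\dots,\theta_n)$. Each firm's parameter set and loss are as in Assumption 2, and the sensitivity condition is

$$\sum_i\mathcal W_1(D_i(\theta),D_i(\theta'))^2\le\epsilon^2\|\theta-\theta'\|^2 .$$

Simultaneous RRM is then a Euclidean contraction when $\rho=\epsilon\beta/\gamma<1$.

**Corollary 1** (Threshold for competing firms). *If $\rho<1/2$, the firms converge to the stable equilibrium under any recency policies. For every $\rho>1/2$ there is a game with linear Gaussian demand, and a non-adaptive window policy for each firm, that fails to converge from almost every initialization.*

For example, let $J$ be a Hadamard matrix scaled to have operator norm $\rho$. The conditions recalled in Section 2 all require $\rho<1/\sqrt n$, while Corollary 1 applies for all $\rho<1/2$. The proof is at the end of Appendix C.

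## 5 The Threshold in Perdomo et al.'s Framework

The $\chi^2$ divergence aggregates segments in $\ell^2$. The Wasserstein condition aggregates them in $\ell^1$, where the maximal operator is unbounded. Let $H_L=\sum_{k\le L}1/k$. A recency weight of age $k$ is at most $1/k$, which easily gives convergence for $\rho<1/H_L$. The true threshold is larger than this by an unbounded factor.

**Theorem 3** (Convergence, Wasserstein framework). *There is an absolute constant $L_0$ with the following property. Under Assumption 2, if $L\ge L_0$ and $\rho\le\frac{\ln\ln L}{200\ln L}$, then every recency policy with memory $L$ satisfies*

$$\sum_{t\ge0}\|\theta^t-\theta_{\rm PS}\|^2\le4\|\theta^0-\theta_{\rm PS}\|^2 .$$

**Theorem 4** (Tight lower bound, Wasserstein framework). *For every sufficiently large $L$ there is an instance satisfying Assumption 2 with squared loss and $\rho\le\frac{100\ln\ln L}{\ln L}$, an initialization, and a non-adaptive window policy with memory $L$ whose iterates enter a nonconstant cycle. On this instance, every ordinary ARM reaches the stable point in one round.*

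In particular, no positive sensitivity guarantees convergence when the windows are unrestricted.

**Proof Sketch.** To gain the harmonic factor over a range of time scales, the distribution shift must visit many different segments. By sensitivity, this requires many well-separated iterates. However, reweighting the data that precede a block of rounds can produce only a few clusters of iterates within the block. The variety must therefore come from more recent data. This gives a recursion over $O(1+\rho\ln L)$ ranges of scales. It starts from a negative power of $\ln L$ and at most doubles in each range, so it stays small while $\rho\ln L$ is a small multiple of $\ln\ln L$.

The lower bound reverses this argument. It builds a clock with $\Theta(\log\log L)$ levels. Each level drives a slower level of twice the amplitude, and the slowest level is strong enough to rewrite the fastest. The proofs are in Appendices D and E. ∎

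## 6 Policies that Keep the Threshold at One

Both lower bounds use windows that differ between segments and also change irregularly. Removing either feature restores the threshold of RRM.

**Theorem 5** (Shared or fixed rules). *Suppose that Assumption 1 holds with $\kappa<1$, or Assumption 2 holds with $\rho<1$. Segmented ARM converges to the stable model in each of the following cases:*

1. *The policy is a recency policy whose weights do not depend on $g$.*
2. *Each segment uses either $\tau_g(t)=\min(\tau_g,t)$ for a constant $\tau_g$, or $\tau_g(t)=\lceil c_gt\rceil$ for a constant $c_g\in(0,1]$.*

The proof is in Appendix F. The value 1 cannot be increased for either class, since both contain RRM, which cycles when the mean response is $\theta\mapsto-\theta$.

## 7 A Three-Segment Example

Short windows can already destroy convergence. Consider one scalar prediction per segment, squared loss, and mean response $y=Jx$ to the vector of predictions $x$. Then (1) becomes

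$$x_g^t=\frac1{\tau_g(t)}\sum_{k=1}^{\tau_g(t)}y_g^{t-k},\qquad y^s=Jx^s.\tag{2}$$

Take three segments, indexed modulo 3. Segment $g$ uses two snapshots when $t\equiv g+2$, and one snapshot otherwise. Let $u=(-8,-2,10)$ and $v=(-8,-5,10)$, indexed by $0,1,2$. The sequences $y_g^t=u(t-g)$ and $x_g^t=v(t-1-g)$ satisfy the first equation in (2).

They satisfy the second equation for a circulant matrix $J$ whose singular values are the ratios $|\hat u|/|\hat v|$ of discrete Fourier coefficients. These are $0$ and, twice, $\sqrt{252/279}$. Thus (2) has a 3-cycle with $\|J\|=\sqrt{28/31}<0.951$. On the same instance, retraining converges if all segments use one snapshot, or if all use two.

## 8 Conclusion

The $\chi^2$ and Wasserstein frameworks give the same threshold for RRM, but they differ once windows are chosen per segment. The first loses exactly a factor of two. The second loses a factor of order $\log L/\log\log L$. Sharing one schedule, or keeping one rule per segment, avoids both losses.

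## A Auxiliary Lemmas and Technical Results

Sequences are indexed by $\mathbb Z$ and are zero where undefined. Write

$$A_\tau u(t)=\frac1\tau\sum_{k=1}^\tau u(t-k),\qquad \mathcal M_bu=\max_{\tau\le b}A_\tau|u|,\qquad \mathcal Mu=\sup_\tau A_\tau|u|.$$

**Lemma 1** (Recency weights). *If $\alpha(1)\ge\dots\ge\alpha(b)\ge0$ have sum at most 1, then $\alpha(k)\le1/k$ and $\sum_{k\le b}\alpha(k)|u(t-k)|\le\mathcal M_bu(t)$.*

**Proof.** The first claim is immediate. With $\alpha(b+1)=0$, the sum equals $\sum_{\tau\le b}\tau(\alpha(\tau)-\alpha(\tau+1))A_\tau|u|(t)$. These coefficients are nonnegative and add up to $\sum_k\alpha(k)$. ∎

**Lemma 2** (Hardy and Littlewood, 1930). *For $1<p<\infty$, $\ \|\mathcal Mu\|_p\le\frac p{p-1}\|u\|_p$.*

The next lemma is a form of the Fefferman–Stein inequality. We repeat their argument to track the constant.

**Lemma 3** (Sums of maximal functions). *If $Q\ge4$ and $u_1,\dots,u_Q$ are nonnegative and finitely supported, then*

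$$\Big\|\sum_i\mathcal Mu_i\Big\|_2\le128\log_2Q\,\Big\|\sum_iu_i\Big\|_2 .$$

**Proof.** Let $\mathcal M^*u(t)$ be the supremum of the averages of $u$ over integer intervals containing $t$. Then $\mathcal Mu(t)\le\mathcal M^*u(t-1)$, so it suffices to treat $\mathcal M^*$. Lemma 2, applied in both time directions, gives $\|\mathcal M^*\|_{p\to p}\le4$ for $p\ge2$.

Let $h\ge0$ be a weight. Cover the finite set $\{\mathcal M^*u>\lambda\}$ by a minimal family of intervals on which $u$ has average above $\lambda$. No point lies in three of them, and each interval $I$ satisfies

$$\sum_Ih\le|I|\min_I\mathcal M^*h\le\lambda^{-1}\sum_Iu\,\mathcal M^*h .$$

Hence the set has $h$-weight at most $2\lambda^{-1}\sum u\,\mathcal M^*h$. Apply this to $u\mathbf 1[u>\lambda/2]$ at level $\lambda/2$, and integrate against $q\lambda^{q-1}d\lambda$. For $1<q<2$ this gives

$$\sum_t(\mathcal M^*u)^qh\le\frac{16}{q-1}\sum_tu^q\,\mathcal M^*h .$$

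Sum over $u=u_i$. The exponent dual to $2/q$ exceeds 2, so duality yields

$$\Big\|\sum_i(\mathcal M^*u_i)^q\Big\|_{2/q}\le\frac{64}{q-1}\Big\|\sum_iu_i^q\Big\|_{2/q}\le\frac{64}{q-1}\Big\|\sum_iu_i\Big\|_2^q .$$

Take $q=1+1/\log_2Q$. By Hölder's inequality, $\sum_i\mathcal M^*u_i\le2\big(\sum_i(\mathcal M^*u_i)^q\big)^{1/q}$, which completes the proof. ∎

The next two lemmas are the standard one-step estimates of Mofakhami et al. (2023) and Perdomo et al. (2020), stated for (1).

**Lemma 4** (One step, $\chi^2$). *Under Assumption 1, let $D^*=D(f_{\rm PS})$ and $w_s=dD(f_s)/dD^*-1$. For $z\in\mathcal Z_g$, let $\bar w_t(z)=\sum_k\alpha_g^{(t)}(k)w_{t-k}(z)$. With $L^2$ norms taken under $D^*$,*

$$\|w_s\|_{L^2}\le\sqrt\epsilon\,\|f_s-f_{\rm PS}\|_*,\qquad\|f_t-f_{\rm PS}\|_*\le\frac M\gamma\|\bar w_t\|_{L^2}.$$

**Proof.** The first bound is the sensitivity assumption. For the second, note that $D_t$ has density $1+\bar w_t$ with respect to $D^*$. Let $h=f_t-f_{\rm PS}$, and let $\nabla\ell(f)$ denote the gradient in the prediction. Optimality over the convex class $\mathcal F$ gives

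$$\mathbb E_{D_t}\langle\nabla\ell(f_t),h\rangle\le0\le\mathbb E_{D^*}\langle\nabla\ell(f_{\rm PS}),h\rangle .$$

Together with strong convexity, this gives

$$\gamma\|h\|_*^2\le\mathbb E_{D^*}\langle\nabla\ell(f_t),h\rangle\le-\mathbb E_{D^*}\big[\bar w_t\langle\nabla\ell(f_t),h\rangle\big]\le M\|\bar w_t\|_{L^2}\|h\|_* .\qquad∎$$

Under Assumption 2, let $F_t$ and $F_*$ be the risks under $D_t$ and $D(\theta_{\rm PS})$, each divided by $\gamma$. Define

$$\omega_g(\theta)=\frac\beta\gamma\,\pi_g\,\mathcal W_1(D_g(\theta),D_g(\theta_{\rm PS})).$$

The triangle inequality gives

$$\omega_g(\theta_{\rm PS})=0,\qquad\sum_g|\omega_g(\theta)-\omega_g(\theta')|\le\rho\|\theta-\theta'\|.\tag{3}$$

**Lemma 5** (One step, Wasserstein). *For every $o\in\Theta$ there are vectors $\Delta_g^s(o)$ with $\|\Delta_g^s(o)\|\le\omega_g(\theta^s)$ such that, for all $t\ge1$,*

$$\|\theta^t-o\|^2\le\langle\nabla F_*(o),o-\theta^t\rangle+\sum_{g,k}\alpha_g^{(t)}(k)\,\langle\Delta_g^{t-k}(o),o-\theta^t\rangle.\tag{4}$$

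*In particular, $\|\theta^t-\theta_{\rm PS}\|\le\sum_{g,k}\alpha_g^{(t)}(k)\,\omega_g(\theta^{t-k})$.*

**Proof.** Strong convexity and the optimality of $\theta^t$ give $\|\theta^t-o\|^2\le\langle\nabla F_t(o),o-\theta^t\rangle$. Expand $\nabla F_t(o)-\nabla F_*(o)$ using

$$\Delta_g^s(o)=\frac{\pi_g}\gamma\big(\mathbb E_{D_g(\theta^s)}-\mathbb E_{D_g(\theta_{\rm PS})}\big)\nabla_\theta\ell(z;o).$$

The norm bound holds because the gradient is $\beta$-Lipschitz in $z$. For $o=\theta_{\rm PS}$, the first term of (4) is nonpositive by optimality. ∎

## B Proof of Theorem 1

Let $d_t=\|f_t-f_{\rm PS}\|_*$. In the general case, put $\lambda=q=1$. For memory $L$, put $\lambda=q^{-1/L}$. In both cases $\lambda^k\le1/q$ whenever the weight of age $k$ is positive.

Fix $T$ and $z$, and apply Lemma 1 to the sequence $u(s)=\lambda^sw_s(z)$, $0\le s<T$. It gives $\lambda^t|\bar w_t(z)|\le q^{-1}\mathcal Mu(t)$ for $1\le t\le T$. By Lemma 2,

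$$\sum_{t=1}^T\lambda^{2t}\bar w_t(z)^2\le\frac4{q^2}\sum_{s=0}^{T-1}\lambda^{2s}w_s(z)^2 .$$

Integrating against $D^*$ and using Lemma 4, we obtain

$$\sum_{t=0}^T\lambda^{2t}d_t^2\le d_0^2+\frac{4\kappa^2}{q^2}\sum_{s=0}^T\lambda^{2s}d_s^2 .$$

Rearranging and letting $T\to\infty$ proves both claims. ∎

## C Proof of Theorem 2 and Corollary 1

**Lemma 6** (A linear cycle). *For every $\eta\in(0,1/2)$ there are a matrix $J$ with $\|J\|<\frac12+\eta$, a vector $x^0$, and windows $\tau_g(t)\le\min(t,P)$ such that the solution of (2) enters a nonconstant cycle. Here $\log P=O(\eta^{-1}\log(1/\eta))$, and $J$ has $O(P^2)$ rows.*

**Proof.** Put $\varrho=(1+\eta)/2$. Choose $m=O(\eta^{-1}\log(1/\eta))$ with $(2\varrho)^m\ge64\sqrt m$. Let $N=\lceil e^{2m}\rceil$, and let $P$ be the least power of two with $P\ge64N^2$.

*Step 1: amplifying an impulse.* On $\{1,\dots,P\}$ define

$$u_0=(1,0,\dots,0),\qquad u_{j+1}(i)=\frac1i\sum_{l\le i}u_j(l).$$

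Let $v=u_{m+1}$, and let $\bar v$ be its mean. Each $u_j$ is nonincreasing. Unrolling the recursion gives

$$v(N)=\frac1N\sum_{N\ge i_1\ge\dots\ge i_m\ge1}\frac1{i_1\cdots i_m}\ge\frac{H_N^m}{m!\,N}\ge\frac{(2m)^m}{m!\,N}\ge\frac{2^m}N .$$

By induction, $u_j(i)\le2^ji^{-1/2}$. Hence $\bar v=u_{m+2}(P)\le2^{m-1}/N\le v(N)/2$. Using $m!\le e\sqrt m\,(m/e)^m$ and $N\le2e^{2m}$, we get

$$\|v-\bar v\mathbf 1\|_2\ge\frac{\sqrt N\,v(N)}2\ge\frac{(2m)^m}{2\,m!\sqrt N}\ge\frac{2^m}{8\sqrt m}.\tag{5}$$

*Step 2: the amplifying layers.* We construct a $P$-periodic solution $(\hat x,\hat y)$ of (2) on all of $\mathbb Z$. Let $\langle t\rangle\in\{1,\dots,P\}$ be the residue of $t$. For $0\le j\le m$, layer $j$ consists of segments $(j,a)$ with $a\in\mathbb Z_P$. Set

$$\hat y_{j,a}^t=\varrho^ju_j(\langle t-a-j\rangle),\qquad\tau_{j,a}(t)=\langle t-1-a-j\rangle .$$

The window average is $\hat x_{j,a}^t=\varrho^ju_{j+1}(\langle t-1-a-j\rangle)$. Thus $\hat y_{j+1,a}^t=\varrho\,\hat x_{j,a}^t$ for $j<m$.

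*Step 3: closing the loop.* Let $\Sigma$ consist of the rows of a $P\times P$ Hadamard matrix and their negatives. For $\sigma$ uniform on $\Sigma$, the signs $\sigma(1),\dots,\sigma(P)$ have mean zero and are pairwise uncorrelated.

The last layer has segments $(a,\sigma)\in\mathbb Z_P\times\Sigma$, with $\hat y_{a,\sigma}^t=\varrho\,\hat x_{m,a}^t/\sqrt{2P}$. This map from layer $m$ has norm $\varrho$. Segment $(a,\sigma)$ uses window $1$ if $\sigma(\langle t\rangle)=1$, and window $P$ otherwise. Writing $v_{t,a}=v(\langle t-2-a-m\rangle)$, its window average is

$$\hat x_{a,\sigma}^t=\frac{\varrho^{m+1}}{\sqrt{2P}}\Big(\frac{v_{t,a}+\bar v}2+\sigma(\langle t\rangle)\frac{v_{t,a}-\bar v}2\Big).$$

Let $V$ be the matrix whose columns are these vectors for $t=1,\dots,P$. Averaging over $\sigma$ and discarding the square of the mean gives, for every $c\in\mathbb R^P$,

$$\|Vc\|^2\ge\frac{\varrho^{2m+2}}4\sum_{a,t}c_t^2(v_{t,a}-\bar v)^2=\frac{\varrho^{2m+2}}4\|v-\bar v\mathbf 1\|_2^2\,\|c\|^2\ge\frac{\|c\|^2}{\varrho^2}.$$

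The last step uses (5), the choice of $m$, and $\varrho>1/2$.

The vectors $\hat y_{0,\cdot}^t$, for $t=1,\dots,P$, are the columns of a permutation matrix $U$. With $V^+$ the pseudoinverse, $UV^+$ has norm at most $\varrho$ and maps the last layer of $\hat x^t$ to layer 0 of $\hat y^t$. We have therefore found $J_0$ with $\hat y^t=J_0\hat x^t$. It maps each layer to the next, cyclically, by a block of norm at most $\varrho$. Hence $\|J_0\|\le\varrho$. The solution is nonconstant because $\hat y_{0,\cdot}^t$ is.

*Step 4: starting from an empty history.* Use window 1 in rounds $t<P$, and the periodic windows from round $P$ on. Add $P$ auxiliary segments that always use window 1. Denote their predictions by $b^t$, and set

$$J=\begin{pmatrix}J_0&K\\0&\varrho S\end{pmatrix},\qquad x^0=0,\qquad b^0=\Lambda e_1,$$

where $Se_i=e_{i+1}$ and $Se_P=0$. Then $b^s=\Lambda\varrho^se_{s+1}$ for $s<P$, and $b^s=0$ afterwards.

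Define the columns of $K$ by $Kb^0=\hat y^0$ and $Kb^s=\hat y^s-J_0\hat y^{s-1}$ for $1\le s<P$. By induction, the original segments have $y^s=\hat y^s$ for all $s\ge0$, and $x^t=\hat x^t$ for all $t\ge P$. Finally, $\|J\|\le\varrho+\|K\|$ and $\|K\|=O(1/\Lambda)$, so a large $\Lambda$ completes the proof. ∎

**Proof of Theorem 2.** Take the $n\times n$ matrix $J$ of Lemma 6. Let the feature be a uniform segment index $g$, and let $\mathcal F=[-R,R]^n$ with $nR^2<1$. Under $D(f)$, the label $Y\in\{\pm1\}$ has conditional mean $(Jf)_g$, whose absolute value is at most $R\sqrt n$.

The loss $\frac12(f_g-Y)^2$ has $\gamma=1$ and $M=1+R$. All the norms $\|\cdot\|_f$ coincide, and

$$\chi^2(D(f'),D(f))=\frac1n\sum_g\frac{(J(f'-f))_g^2}{1-(Jf)_g^2}\le\frac{\|J\|^2}{1-nR^2}\|f'-f\|_f^2 .$$

Thus $\kappa=\|J\|(1+R)/\sqrt{1-nR^2}$, which is at most $\frac12+\eta$ for small $R$. The update (1) is the recursion (2) followed by clipping to $[-R,R]$. The trajectory of Lemma 6 is bounded, so we can scale it until no clipping occurs. ∎

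**Proof of Corollary 1.** Apply the last claim of Lemma 5 to firm $i$ alone, and then Lemma 1. This bounds $\|\theta_i^t-\theta_{{\rm PS},i}\|$ by $(\beta/\gamma)\,\mathcal Mu_i(t)$, where $u_i(s)=\mathcal W_1(D_i(\theta^s),D_i(\theta_{\rm PS}))$. Square, sum over $i$ and $t\le T$, and use Lemma 2. As in Appendix B, this gives

$$\sum_{t\ge0}\|\theta^t-\theta_{\rm PS}\|^2\le\frac{\|\theta^0-\theta_{\rm PS}\|^2}{1-4\rho^2}.$$

For the lower bound, take $J$ from Lemma 6, demand $z_i\sim\mathcal N((J\theta)_i,1)$, and loss $-z_i\theta_i+\theta_i^2/2$ on $\mathbb R$. Then $\rho=\|J\|$, and the dynamics are exactly (2). By linearity, the initializations that lead to convergence form a subspace. By Lemma 6, this subspace is proper. ∎

## D Proof of Theorem 3

Translate so that $\theta_{\rm PS}=0$, and let $H=H_{2L}$. For large $L$ we have $\ln L\le H\le2\ln L$. By increasing $\epsilon$, we may therefore assume $\rho=\ln H/(100H)$.

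Fix a horizon $T$ and set $\theta^s=0$ outside $[0,T]$. Define

$$X^2=\sum_{t=0}^T\|\theta^t\|^2,\qquad e_b(t)=\sum_g\mathcal M_b\big[s\mapsto\omega_g(\theta^s)\big](t),\qquad E(b)=\|e_b\|_2 .$$

By (3) and Lemmas 1 and 5,

$$E(1)\le\rho X,\qquad X\le\|\theta^0\|+E(L).\tag{6}$$

It suffices to prove $E(L)\le X/2$.

The first lemma says that old data create only a few clusters. It plays the role of the classical Sudakov–Maurey covering bounds, but applies to minimizers of general strongly convex losses.

**Lemma 7** (Clustering the iterates). *Let $1\le b\le L$ and $m\ge1$ be integers. Cut $\{1,\dots,T\}$ into consecutive blocks of length $b$, the last possibly shorter. Each block can be partitioned into at most $2^m$ clusters so that, with $o(t)$ the mean of the iterates in the cluster of $t$,*

$$d:=\Big(\sum_{t=1}^T\|\theta^t-o(t)\|^2\Big)^{1/2}\le E(b)+2\sqrt{\rho H}\,m^{-1/4}X .$$

**Proof.** For a block $I$ with first element $t_0$, put

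$$W_I=\rho\sum_{j=1}^L\frac{\|\theta^{t_0-j}\|}{\max(b,j)} .$$

For every $t\in I$, the age $k=t-t_0+j$ is at most $2\max(b,j)\le2L$. Hence $W_I\le2\rho\sum_{k=1}^{2L}\|\theta^{t-k}\|/k$. Young's convolution inequality then gives

$$\sum_I|I|\,W_I^2\le(2\rho HX)^2.\tag{7}$$

Consider any cluster $S\subseteq I$, with mean $o\in\Theta$. Define

$$V(S)=\sum_{t\in S}\|\theta^t-o\|^2,\qquad a(S)=\max_{\|u\|=1}\sum_{t\in S}|\langle u,\theta^t-o\rangle| .$$

Sum (4) over $t\in S$. The terms involving $\nabla F_*(o)$ add up to zero, because $o$ is the mean. We divide the remaining terms by age.

- By Lemma 1, ages $k\le b$ contribute at most $\sum_{t\in S}e_b(t)\|\theta^t-o\|\le\frac12\sum_{t\in S}e_b(t)^2+\frac12V(S)$.
- An age $k>b$ refers to a time $s=t_0-j$ with $1\le j\le L$, and its weight is at most $1/k\le1/\max(b,j)$. Grouping by $(g,s)$ and using (3), these ages contribute at most $W_I\,a(S)$.

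Therefore $V(S)\le\sum_{t\in S}e_b(t)^2+2W_I\,a(S)$.

Now split $S$ into $S_\pm$ according to the sign of $\langle u,\theta^t-o\rangle$, where $u$ attains $a(S)$. Assign zeros to $S_+$, ignore an empty part, and let $o_\pm$ be the new means. By Cauchy–Schwarz, the total of $V$ decreases by

$$\delta(S)=\sum_\pm|S_\pm|\,\|o_\pm-o\|^2\ge\frac{a(S)^2}{|S|}.$$

Suppose we split all clusters at once, with total decrease $\delta$. By Cauchy–Schwarz and (7), the partition before the split satisfies

$$\sum_SV(S)\le E(b)^2+4\rho HX\sqrt\delta .$$

Start with the blocks as clusters, so that $\sum_SV(S)\le X^2$, and split $m$ times. Some split has $\delta\le X^2/m$. The partition just before that split proves the lemma. ∎

**Lemma 8** (Passing to a longer scale). *Let $B\ge1$, and let $b'\le b\le\min(Bb',L)$ be positive integers. For the clusters of Lemma 7,*

$$E(b)\le E(b')+\rho(1+\ln B)\,d+256\rho mX .$$

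**Proof.** Treat $\{0\}$ as an additional block with $o(0)=\theta^0$, and set $o(s)=0$ outside $[0,T]$. Let $r_g(s)=|\omega_g(\theta^s)-\omega_g(o(s))|$. Separating the windows of length at most $b'$ from the others gives

$$e_b(t)\le e_{b'}(t)+\sum_{k=1}^b\frac{\sum_gr_g(t-k)}{\max(k,b')}+\sum_g\mathcal M_b[\omega_g\circ o](t).$$

By (3), $\sum_gr_g(s)\le\rho\|\theta^s-o(s)\|$. The kernel in the middle term has total mass at most $1+\ln B$. That term therefore has $\ell^2$ norm at most $\rho(1+\ln B)d$.

By sublinearity and (3), the last term is at most $\rho\sum_S\|o_S\|\,\mathcal M_b\mathbf 1_S(t)$, where $o_S$ is the mean of cluster $S$. Sort the clusters into $Q=2^{m+1}$ classes, by their index within their block and the parity of the block. Let $u_i=\sum_S\|o_S\|\mathbf 1_S$, where the sum is over class $i$.

An interval of length $b$ meets at most two consecutive blocks, and hence at most one cluster of each class. It follows that

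$$\sum_S\|o_S\|\,\mathcal M_b\mathbf 1_S=\sum_i\mathcal M_bu_i .$$

Jensen's inequality gives $\|\sum_iu_i\|_2\le X$. By Lemma 3, the last term has $\ell^2$ norm at most $128(m+1)\rho X\le256\rho mX$. ∎

**Proof of Theorem 3.** Take $B=\lfloor e^{1/(4\rho)}\rfloor$ and $m=\lceil\sqrt H\rceil$. For large $L$ we have $\rho\le1/8$, so $\rho(1+\ln B)\le1/2$ and $\ln B\ge1/(8\rho)$.

Let $b_j=\min(B^j,L)$. Then $b_r=L$ for some $r\le1+8\rho H$. Substituting Lemma 7 into Lemma 8 and rearranging gives

$$E(b_j)\le2E(b_{j-1})+\xi X,\qquad\xi=2\sqrt{\rho H}\,m^{-1/4}+512\rho m=O\big(H^{-1/8}\sqrt{\ln H}\big).$$

Since $2^r\le2H^{0.08}$, the first bound in (6) yields

$$E(L)\le2^r(\rho+\xi)X=O\big(H^{-0.045}\sqrt{\ln H}\big)\,X .$$

The implied constant is absolute, so $E(L)\le X/2$ for $L\ge L_0$. By (6), $X\le2\|\theta^0\|$. Letting $T\to\infty$ completes the proof. ∎

## E Proof of Theorem 4

We use data points $z=(g,\zeta)$, the loss $\frac12\|\theta-\zeta\|^2$ on $\Theta=\mathbb R^d$, and masses $\pi_g=1/n$. Let $D_g(\theta)$ be the point mass at $(g,n\mu_g(\theta))$. Then $\beta=\gamma=1$, and Assumption 2 reads

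$$\sum_g\|\mu_g(\theta)-\mu_g(\theta')\|\le\rho\|\theta-\theta'\|.$$

The iterate $\theta^t$ is the sum over $g$ of the window averages of $\mu_g(\theta^s)$.

Segments come in pairs with responses $\mu$ and $-\mu$. Under shared weights every pair cancels, so an ordinary ARM outputs $\theta_{\rm PS}=0$ in one round.

To *open a pair with window $\tau$* means to give window $\tau$ to its first member and window 1 to its second. If $\mu(\theta^{t-1})=0$, the pair then contributes $\frac1\tau\sum_{k=1}^\tau\mu(\theta^{t-k})$ to $\theta^t$. Both members of an unopened pair use window 1, and the pair contributes nothing.

**The cycle.** Set

$$N=\lceil\log_2L\rceil,\quad r=\lceil2\log_2N\rceil,\quad B=\Big\lfloor\Big(\frac{L-1}4\Big)^{1/r}\Big\rfloor,\quad P=4B^r,\quad h=\sum_{k=2}^B\frac1{k+1}.$$

Then $P<L$, $h\le N$, and $h=(1+o(1))\ln L/r$.

For $0\le j\le r$, let $a_j(t)=\lfloor t/B^j\rfloor\bmod(P/B^j)$. Take an orthonormal basis consisting of $e_*$, the vectors $e_{0,i}$ for $1\le i\le N$, and the vectors $e_{j,a}$ for $1\le j\le r$ and $a\in\mathbb Z_{P/B^j}$. The cycle will be

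$$\hat\theta^t=\sum_{i=1}^N\operatorname{bit}_i(t\bmod P)\,e_{0,i}+\sum_{j=1}^r2^je_{j,a_j(t)},$$

where $\operatorname{bit}_i$ is the $i$th binary digit. If $a_j(t)\ne a_j(t')$, then $\|\hat\theta^t-\hat\theta^{t'}\|\ge2^j$.

**Reading the cycle.** For $0\le j\le r$, let $S_{j,a}=\{\hat\theta^t:a_j(t)=a\}$, and define

$$\phi_{j,a}(\theta)=\min\Big\{2^{j-2},\ \big(2^{j-1}-\operatorname{dist}(\theta,S_{j,a})\big)_+\Big\}.$$

By the separation above, $\phi_{j,a}(\hat\theta^t)=2^{j-2}\,\mathbf 1[a_j(t)=a]$. We claim that

$$\sum_{j,a}|\phi_{j,a}(\theta)-\phi_{j,a}(\theta')|\le\|\theta-\theta'\|.\tag{8}$$

Suppose that $0<\phi_{j,a}(\theta)<2^{j-2}$. Then the distance from $\theta$ to $S_{j,a}$ lies in $(2^{j-2},2^{j-1})$, and every other $S_{j,a'}$ is farther than $2^{j-1}$. So the distance from $\theta$ to the whole cycle lies in this interval. This determines $j$, and then $a$.

Each $\phi_{j,a}$ is 1-Lipschitz, and its derivative along a line vanishes almost everywhere on the set where it equals $0$ or $2^{j-2}$. At almost every point of the segment $[\theta,\theta']$, at most one function therefore has a nonzero derivative. Integrating proves (8).

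**The segments.** There are three kinds of pairs.

1. For $0\le j<r$, $0\le a<P/B^j$ and $i\in\{0,1\}$, take $\mu=\frac8h\,\phi_{j,a}\;e_{j+1,\lfloor a/B\rfloor+i}$.
2. For $a\in\mathbb Z_4$ and $1\le i\le N$, take $\mu=12\cdot2^{-r}\phi_{r,a}\;e_{0,i}$.
3. For $2\le t\le P+1$, take $\mu(\theta)=\frac t\Lambda\langle\theta,e_*\rangle\,\hat\theta^t$.

By (8), the first two kinds together have sensitivity at most $\max\{32/h,\ 24N2^{-r}\}$. This equals $32/h$, since $2^r\ge N^2\ge Nh$. For large $\Lambda$, the third kind adds at most $1/h$. Hence, for large $L$,

$$\rho\le\frac{33}h=(1+o(1))\,\frac{66}{\ln2}\cdot\frac{\ln\ln L}{\ln L}\le\frac{100\ln\ln L}{\ln L}.$$

**The policy.** Start at $\theta^0=\Lambda e_*$. In round 1 every window is 1, so $\theta^1=0$. In round $t\in[2,P+1]$, open only the pair of the third kind with index $t$, using window $t$. Its response is nonzero only at time 0, so $\theta^t=\hat\theta^t$.

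Now let $t\ge P+2$, and suppose that the preceding $P$ iterates follow the cycle.

For each $j<r$ and each $k\in\{2,\dots,B\}$, open a pair of the first kind with $a=a_j(t)-k$ modulo $P/B^j$, using window $(k+1)B^j$. Since $k\le B$, we can choose $i$ so that its direction is $e_{j+1,a_{j+1}(t)}$.

This window contains the entire run of times $s$ with $\lfloor s/B^j\rfloor=\lfloor t/B^j\rfloor-k$, and that run ends before time $t-1$. The window has length at most $P$, so it contains no other time with $a_j(s)=a$. The response is therefore active for exactly a fraction $1/(k+1)$ of the window, and is inactive at time $t-1$. Summing over $k$, the contribution is

$$\frac8h\,2^{j-2}\sum_{k=2}^B\frac1{k+1}\;e_{j+1,a_{j+1}(t)}=2^{j+1}e_{j+1,a_{j+1}(t)} .$$

Finally, for each $i$ with $\operatorname{bit}_i(t\bmod P)=1$, open the pair of the second kind with $a=a_r(t)-2$, using window $3B^r$. By the same argument, it contributes $12\cdot2^{-r}\cdot2^{r-2}\cdot\frac13\,e_{0,i}=e_{0,i}$.

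Thus $\theta^t=\hat\theta^t$, which completes the induction. Every window has length at most $P+1\le L$. ∎

## F Proof of Theorem 5

Let $d_t$ be the distance to the stable model in the relevant framework.

**Shared weights.** Lemmas 4 and 5 give $d_t\le q\sum_k\alpha^{(t)}(k)\,d_{t-k}$, with $q=\kappa$ or $q=\rho$. Hence $d_t\le d_0$. By Lemma 1, the weight on any fixed past round tends to zero. It follows that $\limsup d_t\le q\limsup d_t$, so $d_t\to0$.

**Fixed rules.** We treat both frameworks at once.

- Under Assumption 1, put $x_t=d_t^2$, $q=\kappa^2$ and $v_g(s)=(M/\gamma)^2\int_{\mathcal Z_g}w_s^2\,dD^*$.
- Under Assumption 2, put $x_t=d_t$, $q=\rho$ and $v_g(s)=\omega_g(\theta^s)$.

Lemmas 4 and 5, with Jensen's inequality in the first case, give

$$x_t\le\sum_gA_{\tau_g(t)}v_g(t),\qquad\sum_gv_g(s)\le q\,x_s.\tag{9}$$

Fix $a\in(q,1)$. Multiply the first inequality by $t^{-a}$ and sum over $1\le t\le T$. The coefficient of $v_g(s)$ is bounded in $T$ for every $s$. For a fixed window and large $s$, it is at most $s^{-a}$. For the window $\lceil ct\rceil$, it is at most

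$$\frac1c\int_s^{(s+1)/(1-c)}y^{-1-a}\,dy\le\frac{s^{-a}-(1-c)(s+1)^{-a}}{ca}=\frac{1+o(1)}a\,s^{-a},$$

where the upper limit is infinite if $c=1$. Since $q/a<1$, we conclude that $\sum_tt^{-a}x_t<\infty$. Hence $\sum_{s<t}x_s=O(t^a)$, and the segments with proportional windows contribute a total of $\delta_t=O(t^{a-1})$ to (9).

Let $L$ be the largest fixed window, or 1 if there is none. Choose $\lambda>1$ with $q\lambda^L<1$. Summing (9) with weights $\lambda^t$ gives

$$(1-q\lambda^L)\sum_{t\le T}\lambda^tx_t\le O(1)+\sum_{t\le T}\lambda^t\delta_t .$$

Dividing by $\lambda^T$ and using $\delta_t\to0$ shows that $x_T\to0$. ∎

## G Limitations

All results assume exact access to the induced distributions. Theorem 3 uses the segment-wise form of Wasserstein sensitivity, and its constant $L_0$ is very large. For practical window lengths, the elementary condition $\rho<1/H_L$ is the useful one.

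The hard instances use many segments and long windows. The demand matrix in Corollary 1 is not required to have the sign pattern of a real market. We do not determine how quickly the $\chi^2$ threshold approaches $1/2$ as $L$ grows, beyond the bound in Theorem 2.

Finally, our hard policies sometimes return to data that they had left out of an earlier window. The example in Section 7 never does this, and Step 4 and the embedding of Appendix C also apply to it. For policies that discard data permanently, the $\chi^2$ threshold therefore lies between $1/2$ and $\sqrt{28/31}$. Its exact value remains open.
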